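# An Approximation Scheme for Maximum-Volume Tracking Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the tracking commitment problem, a constrained linear system chooses the set of reference trajectories that it promises to track causally. This paper gives an approximation scheme for the problem in which the set may have any shape, the policy may be any causal Borel map, and size is measured by the volume radius $\mathrm{vol}^{1/n}$, with $n$ the number of reference samples. We assume convex constraints, nested information and a known disturbance. Policies and modifier functions built from polynomials of degree $k$ and $n$ rectifying terms then attain a fraction $(2kd/n)^{-c_0/k}$ of the optimum while satisfying all constraints exactly. Here $c_0$ is absolute and $d/n$ is the number of input and reference variables per reference sample, so the fraction does not depend on the horizon or the state dimension. A randomized algorithm finds such a commitment with $d^{O(1)}(n+1)^{O(k)}$ real operations and convex projections. For fixed $\varepsilon$, a fraction $1-\varepsilon$ is thus reached in polynomial time if $d/n$ is bounded, and in quasi-polynomial time in general. The order $1/k$ of the exponent of $d/n$ is optimal. For $p$ linear constraints, the same guarantee with $p$ in place of $d$ holds for a set that is offered one step at a time. Unknown disturbances in a polytope are covered relative to policies with additive linear disturbance feedback.

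**Index Terms**—tracking commitment, adjustable uncertainty sets, nonlinear decision rules, approximation algorithms, ancillary service

## I. Introduction

A provider of a balancing service, such as a building that sells frequency reserve, must tell the layer above it which reference trajectories it can follow. It is paid for the size of this set, and must then follow any member without knowing its future. Bitlislioğlu, Gorecki and Jones [1] formalized this task as robust tracking commitment. They write the committed set as the image of a template under a *modifier function*, and optimize the modifier together with the policy. The problem is convex when both are linear. The merit of nonlinear policies is left open in [1, Sec. IV-B], and with it a basic question: how much of the true tracking capability can a tractable computation recover?

One might expect a negative answer. Testing whether one given polytope can be tracked is coNP-hard even for a single stage, since it includes testing whether a polytope given by inequalities lies in one given by vertices [2]. The commitment problem seems to add a search over sets to this test. We show that, when the reward is volume, the freedom to choose the set permits an approximation scheme.

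The closest methods are those of [1] and [3], which optimize affine images of templates, and [4], which inscribes ellipsoids in polytope projections using affine and quadratic rules. They return feasible sets, without an a priori bound on the loss against arbitrary sets and policies. The cost of causality in resource procurement is studied in [5]. For fixed uncertainty sets, there are bounds for affine policies in two-stage problems [6], [7], and hierarchies of polynomial and lifted policies [8], [9]. If the whole reference is known in advance, the best set is a projection of a convex body, whose volume can be estimated by random walks [10]. Causality destroys this description.

The contributions are as follows, under the assumptions of Section II.

1. For every degree $k$, we compute a commitment whose volume radius is at least $(2kd/n)^{-c_0/k}$ times the optimum over all sets and all causal policies (Theorem 1). Degree $O(\varepsilon^{-1}\log(d/(n\varepsilon)))$ therefore suffices for a fraction $1-\varepsilon$, for any horizon, any state dimension and any number of constraints.
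2. For $p$ linear constraints, we obtain the same bound with $p$ in place of $d$ for a *sequential offer*. It announces a nonempty set of allowed next values at every step (Theorem 2).
3. On some instances, degree $k$ attains at most a fraction $6(d/n)^{-1/(16k)}$. Degree of order $\log(d/n)$ is thus necessary for any constant fraction (Theorem 3).

Several tools are borrowed. Triangular transport [11], [12] expresses volume through a concave functional of a causal map. This concavity, rectified parametrizations, and polynomial rates for analytic densities are known in Bayesian computation [13]–[15]. Gaussian smoothing followed by Hermite truncation is standard in learning theory [16], [17]. A truncated policy, however, may violate some constraint on almost every trajectory. The main step here is to restore exact feasibility at a small cost per reference sample. For this we use Pisier's regular ellipsoids [18] and the slicing theorem [19]; related covering estimates for non-symmetric bodies appear in [20], [21]. The sequential offer draws on an idea of Smirnov and Vershynin, described in [21, Sec. 1.3]: a density of small Fisher information can keep a random walk inside a convex body.

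Section II formulates the problem. Section III introduces a convex program and bounds its value from below. Section IV converts its solutions into commitments and proves the three theorems. Section V treats linear systems with and without unknown disturbances.

*Notation:* $|\cdot|$ is the Euclidean or Frobenius norm, $\mathbb B$ is the unit ball, and $x_+=\max(x,0)$. We write $r_{<i}=(r_1,\dots,r_{i-1})$. The vector $\xi\in\mathbb R^n$ is standard normal, $\varphi$ is the scalar normal density, and $h=\frac n2\log(2\pi e)$ is the entropy of $\xi$. For a function $Z$ of $\xi$, $\|Z\|^2=\mathbb E|Z|^2$. The least number of translates of $S'$ that cover $S$ is $\mathsf N(S,S')$. The letter $c$ denotes a positive absolute constant that may change from line to line.

## II. Problem Formulation

### A. Causal tracking

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t,\qquad t=0,\dots,N-1, \tag{1}$$
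with a known initial state, $n_u$ inputs and $n_y$ outputs. The output should follow a reference sequence $r\in\mathbb R^n$, where $n=Nn_y$. States, inputs and tracking errors obey convex constraints, which may couple different times. The disturbance is known until Section V-B.

Information is *nested*: the scalars $r_1,\dots,r_n$ are revealed in order and remembered. Let $v_i$ collect the inputs, possibly none, that are chosen after $r_i$ and before $r_{i+1}$ is revealed. Fixed preview and delay are both of this form. After eliminating the states, the constraints read
$$z=(v_0,r_1,v_1,\dots,r_n,v_n)\in\mathcal Q\subset\mathbb R^d .$$

**Assumption 1.** *The set $\mathcal Q$ is compact and convex, with nonempty interior.*

The last condition loses nothing. If $\mathcal Q$ lies in a hyperplane, the last coordinate in its equation is an affine function of earlier ones. If that coordinate is an input, we eliminate it. If it is a reference, every trackable set has volume zero.

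A map from $\mathbb R^n$ to $\mathbb R^d$ is *causal* if its components $r_i$ and $v_i$ depend only on the first $i$ arguments. A *policy* $\pi$ assigns inputs to references so that the resulting trajectory $z^\pi(r)$ is a causal Borel map.

**Definition 1.** *The set tracked by $\pi$ is $\mathcal R(\pi)=\{r: z^\pi(r)\in\mathcal Q\}$. The optimal volume and volume radius are*
$$V^*=\sup_\pi \mathrm{vol}\,\mathcal R(\pi),\qquad \mathrm{OPT}=(V^*)^{1/n}.$$

The volume radius of a cube is its side length, so it plays the role of a capacity bid. All approximation factors below refer to it.

### B. Policies and modifier functions of finite order

As in [1], we express both the inputs and the reference as functions of an auxiliary variable, which we call the seed.

**Definition 2.** *A commitment of order $k$ is a causal map $z:\mathbb R^n\to\mathbb R^d$, with input part $\hat\pi$ and reference part $\nu$, such that:*

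*(i) for each $i$ and $\xi_{<i}$, the map $\xi_i\mapsto\nu_i(\xi)$ is an increasing bijection of $\mathbb R$;*

*(ii) every component of $z$ is a linear combination of monomials of degree at most $k$ and of $n$ fixed functions $\int_0^{\xi_i}(\chi_i(\xi_{<i},x))_+\,dx$, where the $\chi_i$ are polynomials of degree less than $k$.*

*It commits the set $\mathcal R=\nu(\{\xi: z(\xi)\in\mathcal Q\})$ with the policy $\pi=\hat\pi\circ\nu^{-1}$.*

When $r_i$ arrives, the controller solves one monotone scalar equation for $\xi_i$ and evaluates $\hat\pi$. The same recursion tests membership in $\mathcal R$. By construction $\mathcal R=\mathcal R(\pi)$, so the constraints hold on the whole committed set. Order one means that $\hat\pi$ and $\nu$ are affine.

**Assumption 2.** *Real arithmetic, elementary functions, normal samples, roots of univariate polynomials, and Euclidean projections onto affine images of $\mathcal Q$ have unit cost. Concentric balls inside and around $\mathcal Q$ are given.*

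Our cost bounds omit a preprocessing step that is polynomial in $d$ and in the logarithm of the ratio of the two radii. For a rational polytope, this logarithm is polynomial in the input length and each projection is a convex quadratic program.

## III. A Convex Program for the Optimal Commitment

### A. Normalization

**Lemma 1.** *Let $\mathcal Q=\bar z+LK$, with $L$ lower triangular with positive diagonal. Let $\vartheta$ be the product of its diagonal entries at the reference positions. Then $V^*(\mathcal Q)=\vartheta V^*(K)$. The same affine map turns a commitment of order $k$ for $K$ into one for $\mathcal Q$ with $\vartheta$ times the volume.*

*Proof.* Let $\pi$ be a policy for $K$. The map $\bar z+Lz^\pi$ is causal. Its $i$th reference component is $r_i$ times the corresponding diagonal entry, plus a Borel function of $r_{<i}$. Its reference part is therefore a bijection with a causal Borel inverse, and multiplies volume by $\vartheta$ by Fubini's theorem. Composing with this inverse gives a policy for $\mathcal Q$. The same argument applies to $L^{-1}$, and both conditions of Definition 2 are preserved. ∎

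Let $X$ be uniform on $K$. Call $K$ *rounded* if $|\mathbb EX|\le\frac13$ and $\frac12I\preceq\mathrm{Cov}\,X\preceq2I$. An affine map that rounds $\mathcal Q$ can be found in polynomial time with probability $0.99$ [22]. Rotations preserve the property, so the map can be taken as in Lemma 1. A centered body with identity covariance lies between $\mathbb B$ and $(d+1)\mathbb B$ [23, Thm. 4.1]. Hence a rounded body satisfies $\frac13\mathbb B\subset K\subset4d\,\mathbb B$.

We use two settings, each with a size parameter $s\ge d$.

* **(G)** $K$ is rounded and $s=d$.
* **(P)** $\mathcal Q$ is given by $p$ inequalities and $s=p$. We round it and write it as $\{z:Fz\le\mathbf 1\}$. The rows of $F$ have norm at most $3$, so $\mathbb E|FX|^2\le19p$ and $|Fz|\le12d\sqrt p$ on the body. A further triangular linear map then makes $F^\top F=I$.

In both settings
$$0\in K\subset12d\sqrt s\,\mathbb B,\qquad \mathbb E|X|^2\le19s. \tag{2}$$
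By Lemma 1 we may work with $K$ in place of $\mathcal Q$. Fix $k\ge1$ and put
$$\delta=\frac1{2k},\qquad \mu=\frac{s}{\delta n}=\frac{2ks}{n}\ge2,\qquad R=\mu^7 .$$

**Lemma 2.** *(a) In both settings, $K$ is covered by at most $e^{\delta n}$ balls of radius $R\sqrt n$.*

*(b) There is an absolute constant $b$ with the following property in setting (G). For every integer $j\ge1$, the ball $j\mu^{-b}\sqrt n\,\mathbb B$ splits into at most $e^{j\delta n}$ Borel cells $\mathcal C$ with $\mathcal C-\mathcal C\subset\delta K$.*

The proof is in Appendix A. The lemma says that, up to $e^{\delta n}$ translates, $K$ lies between two balls whose radii differ by a power of $\mu$. This is the reason why the horizon drops out. The remaining parameters are
$$a=\max(2b+5,42),\quad \Lambda=\mu^a,\quad \eta=\sqrt{\delta/\Lambda},\quad \lambda=\frac{(a+18)\log\mu}{k}.$$

### B. The program

Let $\mathcal P_k$ be the set of causal polynomial maps $P:\mathbb R^n\to\mathbb R^d$ of degree at most $k$ with
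$$|\mathbb EP|\le12d\sqrt s,\qquad \|P-\mathbb EP\|\le2R\sqrt n .$$
For a causal map $P$, let $P_i'$ be the derivative of its component $r_i$ with respect to $\xi_i$. Let $\iota:\mathbb R^n\to\mathbb R^d$ place a vector in the reference positions.

Define $\ell(x)=\log x$ for $x\ge\eta$ and $\ell(x)=\log\eta+(x-\eta)/\eta$ for $x<\eta$. This function is concave and $\eta^{-1}$-Lipschitz, and $\ell(x)\le\log\max(x,\eta)$. The program maximizes over $\mathcal P_k$ the concave function
$$J(P)=h+\sum_{i=1}^n\mathbb E\,\ell(P_i')-\Lambda\,\mathrm{pen}(P), \tag{3}$$
where
$$\mathrm{pen}(P)=\mathbb E\Big[\mathrm{dist}(P,K)^2+\sum_{i=1}^n(\eta-P_i')_+^2\Big].$$

We use the following facts from Gaussian analysis [17, Ch. 11]. A square integrable $Z$ has an orthogonal Hermite expansion $\sum_mZ_m$ by degree. For $0<\rho<1$ and an independent copy $\xi'$ of $\xi$,
$$T_\rho Z(\xi):=\mathbb E_{\xi'}Z\big(\rho\xi+\sqrt{1-\rho^2}\,\xi'\big)=\sum_m\rho^mZ_m(\xi).$$
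Moreover, $\|\nabla Z\|^2=\sum_mm\|Z_m\|^2$. If $P$ is a polynomial of degree at most $k$, and $g$ is locally Lipschitz with polynomially bounded gradient, integration by parts gives
$$\mathbb E\langle\nabla g,\nabla P\rangle=\mathbb E\Big\langle g,\sum_mmP_m\Big\rangle\le k\|g\|\,\|P-\mathbb EP\|. \tag{4}$$

### C. Comparison with arbitrary policies

**Lemma 3.** *In both settings, $\max_{\mathcal P_k}J\ge\log V^*-(\lambda+5\delta)n$.*

*Proof.* Take a policy $\pi$ with $V=\mathrm{vol}\,\mathcal R(\pi)>0$. By Lemma 2(a), there is a Borel set $\mathcal R_1\subset\mathcal R(\pi)$ of volume at least $e^{-\delta n}V$ on which $z^\pi$ stays in one ball of radius $R\sqrt n$.

**Transport.** Let $f_i(\cdot\mid r_{<i})$ be the successive conditional densities of the uniform law on $\mathcal R_1$. Where they are undefined, take them uniform on $[0,1]$. Let $\kappa_i(\xi_{<i},\cdot)$ be the increasing quantile map that sends $\varphi$ to $f_i(\cdot\mid\kappa_{<i})$. Then $\kappa(\xi)$ is uniform on $\mathcal R_1$. Put
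$$\omega_i=\varphi(\xi_i)/f_i(\kappa_i\mid\kappa_{<i}),$$
which is positive and finite almost surely. The substitution $y=\kappa_i(\xi_{<i},x)$ in the sense of image measures gives, for $x_1<x_2$,
$$\int_{x_1}^{x_2}\omega_i(\xi_{<i},x)\,dx\le\kappa_i(\xi_{<i},x_2)-\kappa_i(\xi_{<i},x_1). \tag{5}$$
Since $\kappa_i$ is bounded, $\mathbb E\omega_i<\infty$. Also $\prod_i\omega_i=\mathrm{vol}(\mathcal R_1)\prod_i\varphi(\xi_i)$ almost surely. Hence each $\log\omega_i$ is integrable and
$$h+\sum_i\mathbb E\log\omega_i=\log\mathrm{vol}(\mathcal R_1).$$
The map $Z=z^\pi\circ\kappa$ is causal, lies in $K$ almost surely, and satisfies $\|Z-\mathbb EZ\|\le R\sqrt n$.

**Smoothing.** Let $\rho=e^{-\lambda}$ and $Y=T_\rho Z$. The map $Y$ is smooth. It is causal because $T_\rho$ acts on each seed coordinate separately, and it takes values in $K$ by convexity. Averaging (5) and differentiating gives $Y_i'\ge\rho\,T_\rho\omega_i$ almost everywhere. By Jensen's inequality,
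$$h+\sum_i\mathbb E\log Y_i'\ge\log\mathrm{vol}(\mathcal R_1)-\lambda n\ge\log V-(\lambda+\delta)n. \tag{6}$$

**Truncation.** Let $G=\sum_{m>k}\rho^mZ_m$ and $P=Y-G+\eta\,\iota\xi$. Hermite truncation preserves causality, so $P\in\mathcal P_k$. Since $\lambda\ge1/k$, for $m>k$ we have
$$m\rho^{2m}R^2\le\lambda^{-1}e^{-\lambda k}R^2\le k\mu^{-a-4}\le\delta^3/\Lambda=\delta^2\eta^2 .$$
Thus $\|G\|^2$ and $\sum_i\|G_i'\|^2$ are both at most $\delta^2\eta^2n$.

Now $P_i'=Y_i'+\eta-G_i'$ with $Y_i'>0$, so
$$(\eta-P_i')_+\le|G_i'|,\qquad \ell(P_i')\ge\log Y_i'-|G_i'|/\eta .$$
In addition, $\mathrm{dist}(P,K)\le|G|+\eta|\xi|$. It follows that
$$\Lambda\,\mathrm{pen}(P)\le(3\delta^3+2\delta)n\le3\delta n,\qquad \sum_i\mathbb E|G_i'|/\eta\le\delta n .$$
With (6), this gives $J(P)\ge\log V-(\lambda+5\delta)n$. Let $V$ tend to $V^*$. ∎

## IV. Tractable Commitments

### A. Restoring exact feasibility

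A map $P\in\mathcal P_k$ need not have an invertible reference part, and it may leave $K$. To correct the first defect, put
$$g_i=(\eta-P_i')_+,\qquad \Delta_i(\xi)=\int_0^{\xi_i}g_i(\xi_{<i},x)\,dx,\qquad z=P+\iota\Delta .$$
Then $z_i'=\max(P_i',\eta)$, so the reference part of $z$ is a triangular bijection. It maps a Borel set $S$ to a set of volume $\int_S\prod_iz_i'\,d\xi$.

To correct the second defect, define the residual
$$\mathbf e(\xi)=z(\xi)-\mathrm{proj}_K(P(\xi)).$$
The residual is not causal, but we only subtract one value of it. Draw a standard normal $\xi^0$, once and offline, and set
$$\tilde z(\xi)=\frac{z(\xi)-\mathbf e(\xi^0)}{1+\delta}. \tag{7}$$
This is a commitment of order $k$. Since $z-\mathbf e\in K$ and $K+\delta K=(1+\delta)K$,
$$\mathbf e(\xi)-\mathbf e(\xi^0)\in\delta K\quad\Longrightarrow\quad\tilde z(\xi)\in K. \tag{8}$$

**Lemma 4.** *For $P\in\mathcal P_k$,*
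$$\|\mathbf e\|^2\le6\,\mathrm{pen}(P),\qquad \|\nabla\mathbf e\|^2\le2\,\mathrm{pen}(P)+16k^{3/2}R\sqrt{n\,\mathrm{pen}(P)} .$$

*Proof.* For a square integrable function $g$ of one variable,
$$\mathbb E\Big(\int_0^{\xi_1}g\Big)^2\le3\,\mathbb Eg^2. \tag{9}$$
Indeed, the variance of the integral is at most $\mathbb Eg^2$ by the Gaussian Poincaré inequality. Its mean is at most $\sqrt{\pi/2}\,\mathbb E|g|$ in absolute value, because $\mathbb P(\xi_1>x)\le\sqrt{\pi/2}\,\varphi(x)$ for $x\ge0$.

Write $\mathbf e=\mathbf e_1+\iota\Delta$, where $\mathbf e_1=P-\mathrm{proj}_KP$. Then (9) gives the first claim.

The map $I-\mathrm{proj}_K$ is firmly nonexpansive, so $|\nabla\mathbf e_1|^2\le\langle\nabla\mathbf e_1,\nabla P\rangle$ almost everywhere. By (4),
$$\|\nabla\mathbf e_1\|^2\le2kR\sqrt{n\,\mathrm{pen}(P)} .$$
Likewise $|\nabla g_i|^2=\langle\nabla g_i,-\nabla P_i'\rangle$, so $\|\nabla g_i\|^2\le k\|g_i\|\|P_i'\|$. Since $\sum_i\|P_i'\|^2\le\|\nabla P\|^2\le4kR^2n$, we get
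$$\sum_i\|\nabla g_i\|^2\le2k^{3/2}R\sqrt{n\,\mathrm{pen}(P)} .$$
Finally, $\partial_i\Delta_i=g_i$, and (9) applied to $\partial_lg_i$ for $l<i$ gives $\|\nabla\Delta_i\|^2\le\|g_i\|^2+3\|\nabla g_i\|^2$. Combine these bounds with $\|\nabla\mathbf e\|^2\le2\|\nabla\mathbf e_1\|^2+2\|\nabla\Delta\|^2$. ∎

**Lemma 5.** *In setting (G), for every $P\in\mathcal P_k$, the set $\mathcal R$ committed by (7) satisfies*
$$\mathbb E_{\xi^0}\log\mathrm{vol}(\mathcal R)\ge J(P)-3\delta n .$$

*Proof.* Let $\sigma=\mu^{-b}$. Divide $\mathbb R^d$ into the shells $(j-1)\sigma\sqrt n<|x|\le j\sigma\sqrt n$, with the origin in the first. Split shell $j$ into at most $e^{j\delta n}$ cells by Lemma 2(b). Let $p_{\mathcal C}=\mathbb P(\mathbf e\in\mathcal C)$, and let $\mathsf H=-\sum p_{\mathcal C}\log p_{\mathcal C}$.

Give each cell of shell $j$ the weight $(1-\delta/2)(\delta/2)^{j-1}e^{-j\delta n}$. The weights sum to at most one, so $\mathsf H$ is at most the expected negative logarithm of the weight. The shell index of $\mathbf e$ satisfies $j-1\le|\mathbf e|^2/(\sigma^2n)$. Using Lemma 4 and $\log(2/\delta)+\delta n\le2n/\delta$, we obtain
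$$\mathsf H\le2\delta n+\big(\log(2/\delta)+\delta n\big)\mathbb E(j-1)\le2\delta n+\frac{12}{\delta\sigma^2}\mathrm{pen}(P)\le2\delta n+\Lambda\,\mathrm{pen}(P).$$

Let $V_{\mathcal C}=\int_{\{\mathbf e\in\mathcal C\}}\prod_iz_i'\,d\xi$. If $\mathbf e(\xi^0)\in\mathcal C$, then (8) shows that $\mathrm{vol}(\mathcal R)\ge(1+\delta)^{-n}V_{\mathcal C}$. For $p_{\mathcal C}>0$, Jensen's inequality gives
$$\log V_{\mathcal C}\ge\log p_{\mathcal C}+\mathbb E\Big[\sum_i\log\frac{z_i'}{\varphi(\xi_i)}\ \Big|\ \mathbf e\in\mathcal C\Big].$$
Averaging with the weights $p_{\mathcal C}$ yields
$$\mathbb E\log\mathrm{vol}(\mathcal R)\ge h+\sum_i\mathbb E\log z_i'-\mathsf H-\delta n .$$
The claim follows from $\log z_i'\ge\ell(P_i')$. ∎

The cells appear only in the proof. The algorithm never constructs them.

### B. The approximation guarantee

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds under Assumptions 1 and 2. For every $k\ge1$, a randomized algorithm of cost $d^{O(1)}(n+1)^{O(k)}$ returns a commitment of order $k$. With probability at least $2/3$, its set satisfies*
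$$\mathrm{vol}(\mathcal R)^{1/n}\ge\Big(\frac{2kd}{n}\Big)^{-c_0/k}\,\mathrm{OPT}.$$

*Proof.* Round $\mathcal Q$ and condition on success. Appendix B computes, within the stated cost, a random $P\in\mathcal P_k$ with $\mathbb EJ(P)\ge\max J-\delta n$. Return (7), mapped back by Lemma 1. Lemmas 3 and 5 give
$$\mathbb E\big[\log V^*-\log\mathrm{vol}(\mathcal R)\big]\le(\lambda+9\delta)n .$$
The quantity in brackets is nonnegative, because $\mathcal R$ is tracked by a policy. By Markov's inequality it is at most $4(\lambda+9\delta)n\le c_0nk^{-1}\log\mu$ with probability at least $3/4$. Finally, $0.99\cdot\frac34>\frac23$. ∎

**Corollary 1.** *For $0<\varepsilon\le1/2$, an order $k=O\big(\varepsilon^{-1}\log\frac{d}{n\varepsilon}\big)$ attains $(1-\varepsilon)\mathrm{OPT}$ in Theorem 1. For fixed $\varepsilon$, the cost is polynomial if $d/n$ is bounded, and quasi-polynomial in general.*

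*Proof.* With a sufficiently large implied constant, this choice gives $c_0k^{-1}\log(2kd/n)\le\varepsilon$. ∎

**Remark 1.** Only the volume guarantee is probabilistic. Every returned set is tracked without constraint violation. Lemmas 3 and 5 also show that the optimal value of (3) lies between $\log V^*-(\lambda+5\delta)n$ and $\log V^*+3\delta n$.

### C. Offering the set one step at a time

The set of Theorem 1 comes with a membership test. Its seeds may have exponentially small Gaussian measure, so the upper layer may find it hard to explore. For polytopic constraints we can provide more.

**Definition 3.** *A sequential offer for $\mathcal R$ consists of nonempty open sets $\mathcal A_i(r_{<i})\subset\mathbb R$ and probability densities $q_i(\cdot\mid r_{<i})$ on them. These are defined whenever $r_l\in\mathcal A_l(r_{<l})$ for all $l<i$, and every complete sequence of this kind must belong to $\mathcal R$.*

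The upper layer may thus choose any allowed value at each step and never reaches a dead end. The densities give it a way to explore the offer.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal Q$ be given by $p$ linear inequalities. For every $k\ge1$, a randomized algorithm of cost $p^{O(1)}(n+1)^{O(k)}$ returns, with probability at least $2/3$, a commitment of order $k$ and a sequential offer for its set with the following properties.*

*(i) Membership in $\mathcal A_i$, and $q_i$ up to normalization, can be evaluated within the same cost bound.*

*(ii) The differential entropy $\mathrm{Ent}$ of $\prod_iq_i$ satisfies*
$$e^{\mathrm{Ent}/n}\ge(2kp/n)^{-c_0/k}\,\mathrm{OPT}.$$
*In particular, the set of offered trajectories has at least this volume radius.*

*Proof.* Work in setting (P), and compute $P$, $\xi^0$ and $\tilde z$ as before. We describe the offer in the seed variables and transfer it by the reference part of $\tilde z$.

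**Construction.** Define a density on the open cube $(-\delta/2,\delta/2)^p$ by
$$f(y)=\prod_{j=1}^p\frac2\delta\cos^2\frac{\pi y_j}{\delta}.$$
Extended by zero, $\sqrt f$ is Lipschitz, and $\int\nabla\sqrt f\,(\nabla\sqrt f)^\top dy=(\pi^2/\delta^2)I$. Draw $y^0$ from $f$, independently of $\xi^0$, and set $\zeta=F\mathbf e(\xi^0)+y^0$. Given $\xi_{<i}$, define
$$q_i(x)\ \propto\ \varphi(x)\,f\big(\zeta-F\mathbf e(\xi_{<i},x,\xi^0_{>i})\big),\qquad \mathcal A_i=\{x:q_i(x)>0\}. \tag{10}$$
Thus $\xi^0$ serves as a fallback plan for the future, and (i) is clear.

Each $\mathcal A_i$ is open. It contains $\xi_i^0$: for $i=1$ because $f(y^0)>0$, and for $i>1$ because $\xi_{i-1}\in\mathcal A_{i-1}$. For a complete allowed sequence, both $\zeta-F\mathbf e(\xi)$ and $\zeta-F\mathbf e(\xi^0)$ lie in the cube. Hence $F(\mathbf e(\xi)-\mathbf e(\xi^0))\le\delta\mathbf 1$, and (8) gives $\tilde z(\xi)\in K$. So (10) is a sequential offer.

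**Stationarity.** Fix $P$ and draw the seeds successively from (10). The pair $(\xi^0,\zeta)$ has the density
$$f\big(\zeta-F\mathbf e(\xi)\big)\prod_i\varphi(\xi_i).$$
Step $i$ replaces one coordinate by a sample from its conditional law under this density. Therefore every pair $\big((\xi_{\le i},\xi^0_{>i}),\zeta\big)$ has the same law. In particular, the final seed is standard normal after averaging over $\xi^0$ and $\zeta$. The change of variables formula now gives
$$\mathbb E\,\mathrm{Ent}=h+\sum_i\mathbb E\log z_i'-n\log(1+\delta)-\sum_iI_i, \tag{11}$$
where $I_i=\mathbb E\log\big(q_i(\xi_i)/\varphi(\xi_i)\big)$.

**Entropy loss.** The Gaussian logarithmic Sobolev inequality [24] states that
$$\mathbb E\Big[g^2\log\frac{g^2}{\mathbb Eg^2}\Big]\le2\,\mathbb E(g')^2 .$$
Apply it to $g=\sqrt{f(\zeta-F\mathbf e(\xi))}$ as a function of $\xi_i$. Then integrate over $\zeta\in\mathbb R^p$ and average over the other seeds. By stationarity the left side becomes $I_i$, and we obtain
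$$I_i\le\frac{2\pi^2}{\delta^2}\|F\partial_i\mathbf e\|^2=\frac{2\pi^2}{\delta^2}\|\partial_i\mathbf e\|^2 .$$
Lemma 4 and the inequality of arithmetic and geometric means give
$$\sum_iI_i\le160k^2\,\mathrm{pen}(P)+1280k^{7/2}R\sqrt{n\,\mathrm{pen}(P)}\le\delta n+\mu^{42}\,\mathrm{pen}(P).$$
Since $\Lambda\ge\mu^{42}$, (11) yields $\mathbb E\,\mathrm{Ent}\ge J(P)-2\delta n$.

Entropy is at most the logarithm of the volume of the support, so $\mathrm{Ent}\le\log V^*$. The change of coordinates in Lemma 1 shifts both sides by $\log\vartheta$. Lemma 3 and Markov's inequality complete the proof as for Theorem 1. ∎

### D. The order that is necessary

**Theorem 3.** *For every $k\ge1$ and $n\ge4k$, there is a one-stage polytopic instance with $d\le(2n/k)^{4k}$ on which every commitment of order $k$ satisfies*
$$\frac{\mathrm{vol}(\mathcal R)^{1/n}}{\mathrm{OPT}}\le5\Big(\frac kn\Big)^{1/4}\le6\Big(\frac dn\Big)^{-1/(16k)} .$$

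*Proof.* Let $\mathcal V$ be a finite set of unit vectors in $\mathbb R^n$ whose convex hull contains $\frac12\mathbb B$. Let $\mathbf m(x)$ list the monomials of degree $4k$. Take
$$\mathcal Q=\mathrm{conv}\{(x,\mathbf m(x)):x\in\mathcal V\},$$
where the first block is the reference $r$ and the second is an input $u$ chosen afterwards. Then $V^*\ge\mathrm{vol}(\frac12\mathbb B)$ and $d\le\binom{n+4k}{4k}\le(2n/k)^{4k}$. The latter bound gives the second inequality of the theorem.

For a unit vector $\theta$, let $L_\theta$ be the linear functional with $L_\theta(\mathbf m(x))=\langle x,\theta\rangle^{4k}$. Let $d\theta$ be the uniform probability measure on the sphere. By convexity, every $(r,u)\in\mathcal Q$ satisfies
$$L_\theta(u)\ge\langle r,\theta\rangle^{4k},\qquad \int L_\theta(u)\,d\theta=\alpha:=\prod_{l=0}^{2k-1}\frac{2l+1}{n+2l}\le\Big(\frac{2k}{n}\Big)^{2k}.$$

Consider a commitment of order $k$ with $\mathrm{vol}(\mathcal R)=\beta^n\mathrm{vol}(\mathbb B)>0$. Its set is compact. Its inputs span a space of dimension
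$$m\le\binom{n+k}{k}+n\le2(4n/k)^k .$$
Let $r(\theta)$ be a Borel choice of a maximizer of $\langle r,\theta\rangle$ over $\mathcal R$. Urysohn's inequality gives $\int\langle r(\theta),\theta\rangle\,d\theta\ge\beta$.

The kernel $W(\theta,\theta')=L_{\theta'}(\pi(r(\theta)))$ is bounded, nonnegative and of rank at most $m$. Its integral in $\theta'$ equals $\alpha$, so all its eigenvalues have modulus at most $\alpha$. The integral of a finite-rank kernel over the diagonal is the sum of its eigenvalues. By Jensen's inequality,
$$\beta^{4k}\le\int W(\theta,\theta)\,d\theta\le m\alpha\le2(16k/n)^k .$$
The ratio in the theorem is at most $2\beta\le5(k/n)^{1/4}$. ∎

Letting $n$ grow with $k$ fixed shows that the exponent of $d/n$ in Theorem 1 has the right order. Taking $n/k$ to be a large constant shows that any fixed fraction of the optimum can require order $\Omega(\log(d/n))$.

## V. Applications

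### A. Systems with known disturbance

For system (1), $d/n\le1+n_u/n_y$. Corollary 1 therefore gives a polynomial-time approximation scheme whenever the number of inputs per tracked output is bounded. The horizon, the state dimension and the number of constraints may all grow. A building with three inputs and one power reference, as in [1], has $d/n\le4$, however detailed its thermal model is. In Theorem 2, $p/n$ is the number of inequalities per reference sample, which is also independent of the horizon for stagewise constraints.

### B. Systems with unknown disturbance

Let the disturbance sequence range over a polytope $\mathcal W\ni0$. Write the $p$ polytopic constraints as
$$Hu+Q_rr+Q_ww\le q,$$
and assume that they bound $(u,r)$ when $w=0$. Call a policy *separable* if $u=\pi(r)+Mw$, where $\pi$ is any causal Borel map and $M$ has a prescribed causal sparsity pattern. This class contains the linear policies of [1].

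**Proposition 1.** *(a) Theorem 1 holds with $\mathrm{OPT}$ defined over all separable policies, with the gain $M$ optimized jointly and $d\le N(n_u+n_y)+p$.*

*(b) Suppose that, for some fixed reference $r^\circ$ and some $\gamma>1$, a policy $u=u^\circ+M^\circ w$ with the prescribed pattern is feasible for all $w\in\gamma\mathcal W$. Then the separable optimum is at least $1-1/\gamma$ times the optimum over all Borel policies that are causal in $(r,w)$.*

*Proof.* (a) Add a tightening vector $\tau\in\mathbb R^p$ to $v_0$, and let
$$\mathcal Q=\big\{(\tau,u,r):\ Hu+Q_rr+\tau\le q,\ \ \exists M\ \ \forall w\in\mathcal W:\ (HM+Q_w)w\le\tau\big\}.$$
By linear programming duality, this is the projection of a polyhedron of polynomial size. It is bounded, since $\tau\ge0$. A policy for $\mathcal Q$ fixes $\tau$, and hence a single gain $M$, before any reference is seen. Conversely, a separable policy determines $\tau$ by row-wise maximization over $\mathcal W$. The two problems therefore have the same trackable sets.

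(b) Let $\pi(r,w)$ be feasible on $\mathcal R\times\mathcal W$. Combine the feasible points $(\pi(r,0),r,0)$ and $(u^\circ+\gamma M^\circ w,\,r^\circ,\,\gamma w)$ with the weights $1-1/\gamma$ and $1/\gamma$. The result is a separable policy that tracks $(1-1/\gamma)\mathcal R+r^\circ/\gamma$ for all $w\in\mathcal W$. ∎

If $M$ is fixed in advance, the disturbance only tightens the $p$ inequalities, and Theorem 2 applies directly.

## VI. Conclusion

Under convex constraints, nested information and a known disturbance, the largest causally trackable volume radius can be approached within any fixed factor. The degree needed depends only on that factor and on the number of inputs per reference sample. The dependence on the latter is logarithmic, and this cannot be improved.

The results concern volume and sets of free shape. They do not optimize the scale of a prescribed box, and the committed sets need not be convex. The constants are large, so the algorithm establishes tractability and is not a tuned numerical method. We have not determined the best rate in $k$ for fixed $d/n$, nor whether a polynomial-time scheme exists when $d/n$ is unbounded.

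## Appendix A: Proof of Lemma 2

*Part (a).* By (2), $K_1=K\cap8\sqrt s\,\mathbb B$ has at least two thirds of the volume of $K$. Let $x_i\in K$ be points at mutual distances greater than $t\sqrt s$. The sets $(16/t)x_i+K_1$ are disjoint and lie in $(1+16/t)K$. A maximal such family gives
$$\mathsf N(K,t\sqrt s\,\mathbb B)\le\tfrac32e^{16d/t}.$$
One ball suffices if $t\ge12d$, and otherwise $\log\frac32\le12d/t$. So the logarithm of the covering number is always at most $28d/t$. Take $t=28\mu$, and note that $d/\mu\le\delta n$ and $28\mu\sqrt s\le28\mu^{3/2}\sqrt n\le R\sqrt n$.

*Part (b).* We use three published results.

* **Milman–Pajor [25].** If convex bodies $K_0$ and $K_0'$ have centroid zero, then
$$\mathrm{vol}(K_0)\,\mathrm{vol}(K_0')\le\mathrm{vol}(K_0+K_0')\,\mathrm{vol}(K_0\cap-K_0').$$
* **Pisier [18, Ch. 7].** Every origin-symmetric convex body $S\subset\mathbb R^d$ has an ellipsoid $\mathcal E$ with $\mathsf N(S,t\mathcal E)\le e^{cd/t}$ and $\mathsf N(\mathcal E,tS)\le e^{cd/t}$ for all $t\ge1$.
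* **Klartag–Lehec [19].** A log-concave density on $\mathbb R^m$ with covariance $\Sigma$ has entropy at least $\frac12\log\det\Sigma-cm$.

Let $K_0=K-\mathbb EX$ and $S=K_0\cap-K_0$. Since $S\supset2^{-1/2}\mathbb B$ and $|\mathbb EX|\le\frac13$, we have $-\mathbb EX\in\frac12S$. Hence $\frac12S\subset K$. Let $\mathcal E$ be Pisier's ellipsoid for $S$, with semi-axes $a_1\le\dots\le a_d$.

**Covering $K_0$ by $\mathcal E$.** For $t\ge1$, put $K_t=K_0\cap(-tK_0)\subset tS$. The Milman–Pajor inequality gives $\mathrm{vol}(K_t)\ge(1+1/t)^{-d}\mathrm{vol}(K_0)$. Suppose that points $x_i\in K_0$ satisfy $x_i-x_l\notin2t^2S$ for $i\ne l$. Then the sets $x_i/t+K_t$ are disjoint and lie in $(1+1/t)K_0$. Thus $\mathsf N(K_0,2t^2S)\le e^{2d/t}$, and so
$$\mathsf N(K_0,2t^3\mathcal E)\le e^{cd/t}.$$

**The axes of $\mathcal E$.** Take $t=d/m$ and project onto the span of the $m$ shortest axes. The projection of $K_0$ has volume at most $\big(c(d/m)^3a_m/\sqrt m\big)^m$. It also supports a marginal of $X-\mathbb EX$, which is log-concave with covariance at least $\frac12I$. By the Klartag–Lehec theorem, its volume is at least $e^{-cm}$. Therefore
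$$a_m\ge c^{-1}\sqrt d\,(m/d)^{7/2}. \tag{12}$$

**Covering a ball by $\mathcal E$.** Let $\varrho=t\sqrt d$ with $t>0$, and let $E$ be the span of the axes with $a_m<2\varrho$. Then $\varrho\mathbb B\subset(\varrho\mathbb B\cap E)+\frac12\mathcal E$. Take a maximal packing by translates of $\frac14\mathcal E\cap E$ centered in $\varrho\mathbb B\cap E$. These translates lie in $\frac32\varrho\mathbb B$, and their doubles cover $\varrho\mathbb B\cap E$. Comparing volumes in $E$ gives
$$\mathsf N(\varrho\mathbb B,\mathcal E)\le\prod_{a_m<2\varrho}\frac{6\varrho}{a_m}.$$
By (12), with $m_0=d(ct)^{2/7}$,
$$\log\mathsf N(t\sqrt d\,\mathbb B,\mathcal E)\le\frac72\sum_{m\ge1}\Big(\log\frac{m_0}{m}\Big)_+\le\frac72m_0\le cd\,t^{2/7}.$$

**Conclusion.** Let $t\le1\le j$. Cover first by $t^{2/9}\mathcal E$ and then by $S$. This gives
$$\log\mathsf N(jt\sqrt d\,\mathbb B,S)\le cd\,(jt^{7/9})^{2/7}+cd\,t^{2/9}\le cd\,j\,t^{2/9}.$$
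Take $t=4\delta^{-1}\mu^{-b}\sqrt{n/d}\le4\mu^{1-b}$. Since $\mu\ge2$, a sufficiently large absolute $b$ ensures $t\le1$ and $ct^{2/9}\le1/\mu$. Then $j\mu^{-b}\sqrt n\,\mathbb B$ is covered by at most $e^{j\delta n}$ translates of $\frac\delta4S$. Each has difference set $\frac\delta2S\subset\delta K$. Making the translates disjoint gives the cells. ∎

## Appendix B: Solving the Program

Let $\psi(\xi)$ be the vector of the $\binom{n+k}{k}$ orthonormal Hermite polynomials of degree at most $k$. In this basis, causality sets certain coefficients to zero. The set $\mathcal P_k$ is then a product of two Euclidean balls, and it lies within distance $\varrho=12d\sqrt s+2R\sqrt n$ of the origin.

The gradient of the integrand in (3) at one sample $\xi$ is an unbiased estimate of $\nabla J$. It requires one projection onto $K$. Put $\Psi=|\psi|+\sum_i|\partial_i\psi|\ge1$. We have
$$\mathrm{dist}(P,K)\le|P|\le\varrho|\psi|,\qquad |P_i'|\le\varrho|\partial_i\psi|,\qquad \eta^{-1}\le\Lambda .$$
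Hence the sampled gradient has norm at most $5\Lambda\varrho\Psi^2$.

By hypercontractivity [17], a polynomial $g$ of degree at most $k$ satisfies $(\mathbb Eg^4)^{1/4}\le3^{k/2}\|g\|$. Therefore
$$(\mathbb E\Psi^4)^{1/4}\le3^{k/2}(1+n\sqrt k)\binom{n+k}{k}.$$
The second moment of the gradient is thus at most some explicit $\Gamma^2=s^{O(1)}(n+1)^{O(k)}$.

Projected stochastic gradient ascent from the origin, with $m$ steps and averaging, has expected suboptimality at most $\varrho\Gamma/\sqrt m$ [26]. Taking $m=\lceil(\varrho\Gamma/(\delta n))^2\rceil$ gives $\mathbb EJ(P)\ge\max J-\delta n$, at a total cost of $s^{O(1)}(n+1)^{O(k)}$. ∎
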